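# Overlap determinants cancel the eigenvalue repulsion of non-Hermitian matrices with non-degenerate independent Gaussian entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We weight the $k$-point correlation function of the eigenvalues of a non-Hermitian random matrix by the $k\times k$ principal minor of its overlap matrix. We prove that, up to an error $o(N^k)$, the result is a product of one-point functions, however close the points are. The matrix may be unconstrained, complex symmetric or complex self-dual. Its entries are independent up to the symmetry, each has a complex Gaussian component, and the overlaps are weighted by the variances of these components. The remaining parts of the entries, the variances and the inverse variances are only required to be at most, say, $\exp(N^{1/3})$.

In general the factorization holds after averaging over the strength of the noise. For centred Gaussian matrices it holds at all non-zero continuity points of the limiting radial distribution of the eigenvalues, and the limit depends on this distribution alone. For flat variances we obtain an explicit formula for every deterministic mean of norm at most $N$. No information on local statistics or on localization is used. We also prove exact identities at finite $N$.

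## 1. Introduction

The local eigenvalue statistics of a non-Hermitian random matrix depend on its symmetry and on its geometry. Unconstrained, complex symmetric and complex self-dual matrices represent three bulk classes, called A, AI$^\dagger$ and AII$^\dagger$ [16]. Within each class, band and lattice models are expected to lose their level repulsion when the eigenvectors localize.

Chalker and Mehlig [7] added the overlaps of the left and right eigenvectors to this picture. For the Ginibre unitary ensemble, the law of a diagonal overlap was found by Bourgade and Dubach [5] and by Fyodorov [13], and Osman [18] proved its universality. Akemann, Tribe, Tsareas and Zaboronski [2] showed that the correlation functions weighted by one overlap are determinantal. Noda [17] extended this to the induced Ginibre ensemble, and asked about products of several overlaps, such as $\mathcal O_{11}\mathcal O_{22}\mathcal O_{33}$, conditioned on the eigenvalues.

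For Ginibre matrices, second moments are computed in [5], and Crawford and Rosenthal [10] treat higher correlations at macroscopic distances. For the other two classes, see [1, 8] on mean overlaps, and [14], where an overlap-weighted pair identity is conjectured.

Our starting point is a cancellation in the second moments of [5]. Condition on two eigenvalues near a bulk point $z$, at distance $\sqrt{v/N}$. In units of $N^2(1-|z|^2)^2$,
$$
\mathbf E[\mathcal O_{11}\mathcal O_{22}]\sim\frac{1+v^2-e^{-v}}{v^2(1-e^{-v})},\qquad \mathbf E|\mathcal O_{12}|^2\sim\frac1{v^2}.
$$
The difference is $1/(1-e^{-v})$, which is the reciprocal of the pair correlation function.

The aim of this paper is to show that this cancellation is a general law. We prove, under the assumptions and in the senses stated in Section 3, that
$$
\rho_k(z_1,\dots,z_k)\,\mathbf E\big[\det(\mathcal O_{ab})_{a,b\le k}\,\big|\,z_1,\dots,z_k\big]\approx\prod_{a=1}^k\rho_1(z_a)\,\mathbf E[\mathcal O_{11}\,|\,z_a].\tag{1.1}
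$$
Here $\rho_k$ is the ordinary correlation function. The law holds for every fixed $k$, at all distances and in all three classes. The variance profile is arbitrary, subject to stretched-exponential upper and lower bounds. In particular, band matrices of any width and dimension are covered once a negligible variance is put outside the band. Thus (1.1) holds on both sides of any localization transition, and at the transition itself.

The left side of (1.1) turns out to be the Gaussian volume of a complex algebraic variety. The Poincaré–Lelong formula expresses this volume through the logarithm of the characteristic polynomial on the variety with one equation fewer. Because the volume is monotone in the variance, it suffices to know this logarithm up to $o(N)$.

The use of volumes and degrees to study condition numbers goes back to Shub and Smale [19], among others. Our recursion is a Gaussian form of the first main theorem of value distribution theory [15]. Its first step is the known relation between overlaps and matrix diffusion [6].

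**Organization of the paper.** Section 2 defines the ensembles and their overlaps, and Section 3 states the results. Section 4 contains the analysis at finite $N$. The asymptotic results are proved in Section 5.

## 2. Preliminaries

### 2.1. The ensembles

Let $N\ge2$, and let $\mathcal L$ be one of the following spaces of complex matrices.

- **Class A:** all $N\times N$ matrices. Put $\kappa=1$.
- **Class AI$^\dagger$:** the $N\times N$ matrices with $X=X^T$. Put $\kappa=1$.
- **Class AII$^\dagger$:** the $2N\times2N$ matrices with $X=JX^TJ^{-1}$, where $J=I_N\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Put $\kappa=2$.

For $X\in\mathcal L$ we have $\det(z-X)=\chi(z)^\kappa$, where $\chi(z)=\prod_{i=1}^N(z-\lambda_i)$ is a homogeneous polynomial of degree $N$ in $(z,X)$. For $\kappa=2$ it is a Pfaffian. We call $X$ *simple* if the $\lambda_i$ are distinct. In that case $X=\sum_i\lambda_iP_i$, with spectral projections $P_i\in\mathcal L$ of rank $\kappa$, and
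$$
d\lambda_i(H)=\kappa^{-1}\operatorname{Tr}(P_iH),\qquad H\in\mathcal L .
$$

The space $\mathcal L$ is closed under adjoints. We give it the inner product $\kappa^{-1}\operatorname{Tr}(X^*Y)$. The normalized symmetrizations of the matrix units form an orthonormal basis $E_1,\dots,E_d$, with $d\le2N^2$ and $\operatorname{rank}E_a\le2$. Grouping by rows and columns, we split this basis into $N$ *groups*, each spanning matrices of rank at most $4$.

We study the random matrix
$$
X=X_0+\sum_{a=1}^d\sigma_a\xi_aE_a,\qquad\sigma_a>0.\tag{2.1}
$$
Here $\xi\in\mathbb C^d$ has density $(\pi t)^{-d}e^{-|\xi|^2/t}$, and $X_0\in\mathcal L$ is independent of $\xi$. Unless it is indicated, $t=1$. For a parameter $\Lambda\ge\log N$ we consider the bounds
$$
e^{-\Lambda}\le\sigma_a\le e^{\Lambda},\qquad X_0=\sum_ac_aE_a\ \text{ with }\ |c_a|\le e^\Lambda.\tag{2.2}
$$

**Assumption (H).** The bounds (2.2) hold with $\log N\le\Lambda\le\sqrt N$, and the $c_a$ are independent. For example, they may be deterministic.

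The following models satisfy (H) for large $N$ and natural choices of the parameters.

**(a) Flat variances.** Here $\sigma_a^2=1/N$, $2/N$ or $1/(2N)$ in the three classes respectively. With $X_0=0$, class A is the Ginibre unitary ensemble.

**(b) Band matrices.** The indices are the sites of a box in $\mathbb Z^\nu$, and $X_0=0$. We take $\sigma_a^2=W^{-\nu}$ for entries joining sites at distance at most $W$, and $\sigma_a=\exp(-N^{1/3})$ for all other entries.

**(c) Anderson models.** The matrix $X_0$ is a hopping matrix, $\sigma_a$ is of order one on the diagonal, and $\sigma_a=\exp(-N^{1/3})$ elsewhere.

### 2.2. Overlaps

The overlap matrix of (2.1) is
$$
\mathcal O_{ij}=t\sum_{a=1}^d\frac{\partial\lambda_i}{\partial\xi_a}\overline{\frac{\partial\lambda_j}{\partial\xi_a}}
=\frac t{\kappa^2}\sum_{a=1}^d\sigma_a^2\operatorname{Tr}(P_iE_a)\overline{\operatorname{Tr}(P_jE_a)}.\tag{2.3}
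$$
It is the covariance matrix of the eigenvalue velocities when $X$ is moved in the direction of an independent copy of its Gaussian part.

If all $\sigma_a$ equal $\sigma$, then $\mathcal O_{ij}=t\sigma^2\kappa^{-1}\operatorname{Tr}(P_iP_j^*)$. For $\kappa=1$ this is $t\sigma^2\langle l_i,l_j\rangle\langle r_j,r_i\rangle$, where $l_i,r_i$ are bi-orthogonal left and right eigenvectors. So for flat variances, (2.3) is the Chalker–Mehlig matrix times a constant.

Let $dA(z)=d^2z/\pi$. For $1\le k\le N$ we define the weighted correlation function $D_k(\boldsymbol z;t)$, where $\boldsymbol z=(z_1,\dots,z_k)$, by
$$
\mathbf E\sum_{i_1,\dots,i_k\text{ distinct}}\det(\mathcal O_{i_ai_b})_{a,b\le k}\,f(\lambda_{i_1},\dots,\lambda_{i_k})=\int_{\mathbb C^k}f(\boldsymbol z)D_k(\boldsymbol z;t)\prod_adA(z_a).\tag{2.4}
$$
It is the left side of (1.1). Lemma 4.1 provides a canonical version of $D_k$ at every tuple of distinct points, and we always use this version.

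## 3. Main results

We begin with statements that hold at every $N$.

**Theorem 3.1.** *Let the $\sigma_a>0$ be arbitrary, and let $z_1,\dots,z_k$ be distinct.*

*(i) For any $X_0$, the function $D_k(\boldsymbol z;t)$ is non-decreasing in $t$ and tends to $N!/(N-k)!$ as $t\to\infty$. In particular, for measurable $\varphi\ge0$,*
$$
\mathbf E\det\big(I+\operatorname{diag}(\varphi(\lambda_i))\,\mathcal O\big)\le\Big(1+\int\varphi\,dA\Big)^N .
$$

*(ii) Let $X_0=0$. Then*
$$
D_1(z)=\mathbf E\,\#\{i:|\lambda_i|>|z|\}.\tag{3.1}
$$
*Moreover, for every smooth non-decreasing $Q$ on $[0,\infty)$ that vanishes near $0$,*
$$
\mathbf E\Big[\det\big(I+\operatorname{diag}(Q'(|\lambda_i|^2))\,\mathcal O\big)\,e^{-\sum_iQ(|\lambda_i|^2)}\Big]=1.\tag{3.2}
$$

*(iii) In class A or AI$^\dagger$, let $X,Y$ be independent copies of (2.1) with $X_0=0$. Let the $\lambda_i$ be the roots of $\det(X-zY)$, and define $\mathcal O$ by the first formula in (2.3), summed over all $2d$ Gaussian coordinates. Then $D_k\equiv N^k$ for all $k\le N$.*

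*Remark.* For $k=1$, class A and equal variances, the bound in (i) is that of Banks, Kulkarni, Mukherjee and Srivastava [3], with the same constant. Part (iii) says that (1.1) is exact for pencils, and in particular for the spherical ensemble.

The following is our main theorem.

**Theorem 3.2.** *For every $k$ there is a constant $C_k$ with the following property. Assume (H) and $N\ge k$. Let $z_1,\dots,z_k$ be distinct with $|z_a|\le e^\Lambda$, and let $0<\delta\le1$ and $e^{-1}\le t\le e$. Put $R=C_k\Lambda\sqrt{N\log N}/\delta$. Then*
$$
\Big|D_k(\boldsymbol z;t)-\prod_{a}D_1(z_a;t)\Big|\le\prod_{a}\big(D_1(z_a;e^\delta t)+R\big)-\prod_{a}D_1(z_a;e^{-\delta}t).\tag{3.3}
$$
*Consequently, with a constant $C'_k$ depending only on $k$,*
$$
\int_{1/e}^{e}\Big|D_k(\boldsymbol z;t)-\prod_aD_1(z_a;t)\Big|\frac{dt}t\le C'_kN^k\Big(\frac{\Lambda^2\log N}{N}\Big)^{1/4}.\tag{3.4}
$$

The bounds do not depend on the distances between the points. They give a relative error wherever $D_1$ is of order $N$, which by Theorem 3.1(i) is its largest possible order. In the next two results we identify $D_1$ and remove the average over $t$.

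**Corollary 3.3 (centred matrices).** *Assume (H) with $X_0=0$ and $\Lambda=o(\sqrt{N/\log N})$. Suppose that $N^{-1}\mathbf E\,\#\{i:|\lambda_i|>r\}$ converges to a non-increasing function $F(r)$ at the continuity points of $F$. This always holds along a subsequence.*

*Let $z_1^{(N)},\dots,z_k^{(N)}$ be distinct for each $N$. Let $z_a^{(N)}\to z_a\ne0$, where the limits may coincide and $F$ is continuous at each $|z_a|$. Then*
$$
N^{-k}D_k(\boldsymbol z^{(N)})\longrightarrow\prod_{a=1}^kF(|z_a|).\tag{3.5}
$$
*If $z\neq0$, $F$ is continuous at $|z|$ and $\varphi\in L^1(\mathbb C)$, then*
$$
\mathbf E\det\Big(I+\operatorname{diag}\big(\varphi(\sqrt N(\lambda_i-z))\big)\mathcal O\Big)\longrightarrow\exp\Big(F(|z|)\int\varphi\,dA\Big).\tag{3.6}
$$

The right side of (3.6) is the generating functional of a Poisson process. Below, $\operatorname{tr}$ is the normalized trace and $|B|^2=B^*B$.

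**Theorem 3.4 (flat variances).** *Take flat variances in any of the three classes, and a deterministic $X_0\in\mathcal L$ with $\|X_0\|\le N$. Put*
$$
x(z)=\inf\big\{x>0:\operatorname{tr}(|X_0-z|^2+x)^{-1}\le1\big\}.
$$
*Then, for all distinct $z_1,\dots,z_k$ with $|z_a|\le N$,*
$$
\Big|N^{-k}D_k(\boldsymbol z)-\prod_{a=1}^kx(z_a)\Big|\le C_kN^{-1/7}.
$$
*For $X_0=0$ we have $x(z)=(1-|z|^2)_+$.*

For $k=1$ and class A, this is the law of [7] and its deformed version; compare [6, 21].

*Remark (eigenvalue correlations from eigenvectors).* Wherever the limits above are positive,
$$
\frac{\rho_k(\boldsymbol z)}{\prod_a\rho_1(z_a)}=(1+o(1))\,\frac{\prod_a\mathbf E[\mathcal O_{11}\,|\,z_a]}{\mathbf E[\det(\mathcal O_{ab})_{a,b\le k}\,|\,\boldsymbol z]} .
$$
Thus the conditional overlaps determine the normalized eigenvalue correlations. Since $\det(\mathcal O_{ab})\le\prod_a\mathcal O_{aa}$, repulsion by a given factor forces the conditional mean of $\prod_a\mathcal O_{aa}$ to grow by at least that factor.

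*Remark (a lower bound on the variances is needed).* In class A, take $X_0=0$, with $\sigma_a=1$ on the $N$ entries of a cyclic shift and $\sigma_a=\varepsilon$ elsewhere. At $\varepsilon=0$ we have $\chi(z)=z^N-\prod\xi_a$, the product being over the cycle.

If $z_1^N\ne z_2^N$, the set $\{\chi(z_1)=\chi(z_2)=0\}$ leaves every compact set as $\varepsilon\to0$. Hence $D_2\to0$ by Lemma 4.1 and (4.2). On the other hand, by (3.1), the limit of $D_1(z)$ is $N(1-o(1))$ for small fixed $|z|$.

## 4. Finite $N$ analysis: Proof of Theorem 3.1

In this section $X_0$ is deterministic. For random $X_0$ we average at the end. Put $dd^c=\frac i{2\pi}\partial\bar\partial$ and $\beta=dd^c|\xi|^2$. We use three classical facts about an algebraic set $V\subset\mathbb C^d$ of pure dimension $n$; see [9] and [11, Chapter III].

- **Wirtinger.** On $V$ we have $\beta^n/n!=\pi^{-n}\,d\mathrm{vol}$.
- **Lelong.** The ratio $\theta(r)=r^{-2n}\int_{V\cap\{|\xi|<r\}}\beta^n$ is non-decreasing and tends to $\deg V$.
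- **Poincaré–Lelong.** The current $[V]$ is closed. If a polynomial $f$ vanishes on no component of $V$, then $dd^c(\log|f|^2[V])$ is the current of integration over $V\cap\{f=0\}$, counted with multiplicities.

### 4.1. Weighted correlation functions as volumes

For $0\le k\le N$ and distinct $z_1,\dots,z_k$, put $n=d-k$ and
$$
V=\{\xi\in\mathbb C^d:\chi(z_1)=\dots=\chi(z_k)=0\},\qquad d\mu_t=(\pi t)^{-n}e^{-|\xi|^2/t}\,d\mathrm{vol}_V .
$$
For $k=0$, the measure $\mu_t$ is the law of $\xi$.

**Lemma 4.1.** *The set $V$ has pure dimension $n$ and degree $N!/(N-k)!$. Outside a subset of lower dimension, $X$ is simple and the $k$ equations are transversal. Moreover, $\mu_t(V)$ is a version of $D_k(\boldsymbol z;t)$.*

*Proof.* Let $e_1,\dots,e_N$ be the coefficients of $\chi$, so that $e_j$ is homogeneous of degree $j$ on $\mathcal L$. Their common zero set is a cone. It meets the $N$-dimensional space of diagonal matrices in $\mathcal L$ only at $0$, so its dimension is at most $d-N$. The cone at infinity of any fibre of $(e_1,\dots,e_N)$ lies in this cone. Hence every fibre has dimension at most $d-N$.

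The map $\xi\mapsto X$ is an affine isomorphism. The set $V$ is the preimage of an $(N-k)$-dimensional affine space of polynomials, in which those with a repeated root form a subset of lower dimension. Therefore $\dim V\le n$, and the non-simple part of $V$ has dimension less than $n$. Since $V$ is defined by $k$ equations, each component has dimension at least $n$. Transversality at simple points follows from $d\lambda_i(P_j)=\delta_{ij}$.

The same ideal is generated by the divided differences $\chi[z_1,\dots,z_a]$, $1\le a\le k$. Their leading parts in $X$ are $e_N,\dots,e_{N-k+1}$. By the same dimension count, these have a common zero set of codimension $k$. So no component of the projective intersection lies at infinity, and Bézout's theorem gives the degree.

Finally, the real Jacobian of the holomorphic map $\xi\mapsto(\lambda_{i_1},\dots,\lambda_{i_k})$ is $t^{-k}\det(\mathcal O_{i_ai_b})$. By the coarea formula, the left side of (2.4) equals
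$$
\int f(\boldsymbol z)\,\frac{t^k}{(\pi t)^{d}}\int_Ve^{-|\xi|^2/t}\,d\mathrm{vol}\,\prod_ad^2z_a=\int f(\boldsymbol z)\,\mu_t(V)\prod_adA(z_a).\qquad\square
$$

Integration by parts in the radius gives
$$
D_k(\boldsymbol z;t)=\int_0^\infty\theta(\sqrt{ty})\,\frac{y^ne^{-y}}{n!}\,dy.\tag{4.1}
$$
This proves the first assertion of Theorem 3.1(i). The second follows by expanding the determinant into principal minors. Applying the bound $D_k\le N^k$ at the variance $t/(1-\frac1{2d})$, we also obtain
$$
\int e^{|\xi|^2/(2dt)}\,d\mu_t\le\Big(1-\frac1{2d}\Big)^{-d}N^k\le2N^k.\tag{4.2}
$$

### 4.2. Adding one point

Let $k<N$ and $w\notin\{z_1,\dots,z_k\}$. At a simple point of $V$, label the eigenvalues so that $\lambda_a=z_a$ for $a\le k$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $P_1+\dots+P_k$. Let $X'$ be the compression of $X$ to the range of $\Pi$. Define
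$$
u=\sum_{j>k}\log|\lambda_j-w|^2,\qquad Z=1+\|X-w\|+\|(X'-w)^{-1}\| .
$$
Then $u=\frac2\kappa\log|\det(X'-w)|$, and so $|u|\le2N\log Z$. From now on, constants depend only on $k$.

**Lemma 4.2.** *Assume (2.2), $|w|\le e^\Lambda$ and $e^{-3}\le t\le e^3$. Then*
$$
\int Z^{1/2}(1+|\xi|)^4\,d\mu_t\le e^{C_1\Lambda}.
$$

*Proof.* The map $B\mapsto\Pi B\Pi$ is multiplicative on polynomials in $X$, and it annihilates $P_1,\dots,P_k$. Hence the spectral projections of $X'$ are $P_j'=\Pi P_j\Pi$ for $j>k$, and $\|P_j'\|\ge1$.

Let $|\nabla^V\lambda_j|$ be the norm of $d\lambda_j$ on the tangent space of $V$. It equals the distance from $d\lambda_j$ to the span of $d\lambda_1,\dots,d\lambda_k$. By (2.3) and (2.2), with $\|\cdot\|_F$ the Frobenius norm,
$$
|\nabla^V\lambda_j|^2\ge\frac{e^{-2\Lambda}}\kappa\min_{b\in\mathbb C^k}\Big\|P_j+\sum_{a\le k}b_aP_a\Big\|_F^2\ge\frac{e^{-2\Lambda}}2\|P_j'\|^2\ge\frac{e^{-2\Lambda}}2\|P_j'\| .
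$$
Therefore
$$
Y:=\|(X'-w)^{-1}\|\le2e^{2\Lambda}\sum_{j>k}\frac{|\nabla^V\lambda_j|^2}{|\lambda_j-w|}.
$$
Also $1+\|X\|\le e^{C\Lambda}(1+|\xi|)$. The coarea formula on $V$ and the bound $D_{k+1}\le N^{k+1}$ now give
$$
\int\frac{Y\,d\mu_t}{(1+|\xi|)^2}\le e^{C\Lambda}\int_{\mathbb C}\frac{D_{k+1}(\boldsymbol z,y;t)}{|y-w|(1+|y|)^2}\,dA(y)\le e^{C'\Lambda}.
$$
The lemma follows from the Cauchy–Schwarz inequality and (4.2). $\square$

Put $\tau=\log t$ and $q=|\xi^\perp|^2/t$, where $\xi^\perp$ is the component of $\xi$ normal to $V$.

**Proposition 4.3.** *We have*
$$
\partial_\tau D_k(\boldsymbol z;t)=\int q\,d\mu_t,\qquad D_{k+1}(\boldsymbol z,w;t)=\partial_\tau\int u\,d\mu_t-\int uq\,d\mu_t.\tag{4.3}
$$
*In particular, $D_1(w;t)=\partial_\tau U(t)$, where $U(t)=\mathbf E\log|\chi(w)|^2$.*

*Proof.* At regular points of $V$,
$$
t^{-(n-1)}\,dd^c\big(e^{-|\xi|^2/t}\big)\wedge\frac{\beta^{n-1}}{(n-1)!}=\Big(\frac{|\xi|^2}t-q-n\Big)d\mu_t=\partial_\tau(d\mu_t)-q\,d\mu_t .
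$$
The left side integrates to zero because $[V]$ is closed. This is the first formula.

On $V$, the function $u$ differs from $\log|\chi(w)|^2$ by a constant. Lemma 4.1, applied with $k+1$ points, shows that $\chi(w)$ cuts out the variety of $(\boldsymbol z,w)$ with multiplicity one. By the Poincaré–Lelong formula, the integral of $u$ against the left side is therefore $D_{k+1}(\boldsymbol z,w;t)$. This is the second formula.

The test form can be cut off at infinity, and the integrals can be differentiated, because $\int(1+|u|)(1+|\xi|^2)\,d\mu_t<\infty$ for every $t$. This follows from Lemma 4.2, after absorbing $t$ into the $\sigma_a$ and taking $\Lambda$ large. For $k=0$ we have $q=0$, which gives the last assertion. $\square$

### 4.3. Proof of Theorem 3.1(ii) and (iii)

**Proof of (3.1).** For $X_0=0$, the law of $X$ is invariant under multiplication by a phase. Thus $U(t)=\mathbf E\sum_i\log\max(t|\lambda_i|^2,|w|^2)$, where the $\lambda_i$ are the eigenvalues at $t=1$. Taking the left derivative in $\tau$ gives (3.1).

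**Proof of (3.2).** This is a Duistermaat–Heckman identity [12] for a non-smooth potential. Put
$$
\psi(\xi)=|\xi|^2+\sum_i\int_0^{|\lambda_i|^2}Q(y)\frac{dy}y,\qquad m(\xi)=|\xi|^2+\sum_iQ(|\lambda_i|^2).
$$
The function $\psi$ is continuous and invariant under $\xi\mapsto e^{i\vartheta}\xi$, and $m(\xi)=\partial_s\psi(e^{s/2}\xi)|_{s=0}$. At simple points, the complex Hessian of $\psi$ is positive and has the determinant that appears in (3.2). By continuity, $\psi$ is plurisubharmonic everywhere.

By [4], the Monge–Ampère measure of a continuous plurisubharmonic function does not charge proper analytic sets, and it is weakly continuous under locally uniform convergence. Hence the left side of (3.2) equals $\int e^{-m}(dd^c\psi)^d/d!$. It suffices to show that $m$ pushes $(dd^c\psi)^d$ forward to the measure on $(0,\infty)$ with distribution function $y^d$.

Average $\psi(g\xi)$ and $m(g\xi)$ over a smooth probability density on $GL_d(\mathbb C)$ supported within $\varepsilon$ of the identity. Call the results $\psi_\varepsilon$ and $m_\varepsilon$. They are smooth away from $0$ and quadratic near $0$. They retain the circle invariance and the relation between $\psi$ and $m$, and $\psi_\varepsilon$ is plurisubharmonic. Moreover $m_\varepsilon\ge|\xi|^2/2$, and $m_\varepsilon$ has positive radial derivative.

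The level set $\{m_\varepsilon=y\}$ is therefore a copy of the Hopf bundle over $\mathbb P^{d-1}$. On it, $d^c\psi_\varepsilon$ is an invariant one-form with integral $y$ along each fibre. So $d^c\psi_\varepsilon/y$ is a connection form, and Stokes' theorem gives
$$
\int_{\{m_\varepsilon<y\}}(dd^c\psi_\varepsilon)^d=\int_{\{m_\varepsilon=y\}}d^c\psi_\varepsilon\wedge(dd^c\psi_\varepsilon)^{d-1}=y^d .
$$
As $\varepsilon\to0$, both $\psi_\varepsilon$ and $m_\varepsilon$ converge locally uniformly, and the claim follows.

**Proof of (iii).** The pairs with $\det(X-zY)\equiv0$ have codimension $N+1$, both among all pairs and among symmetric pairs [20]. As in Lemma 4.1, every fibre of the map to the $N+1$ coefficients then has codimension at least $N+1$. So $V=\{\det(X-z_aY)=0,\ a\le k\}$ has pure codimension $k$. At a generic point of each component there are $N$ distinct finite roots.

Diagonalizing the pencil, by a congruence in the symmetric case, shows that these roots have independent differentials. Hence $\deg V=N^k$. Since $V$ is a cone, $\theta$ is constant. The coarea formula and (4.1) give $D_k=N^k$. $\square$

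## 5. Scaling limits: Proofs of Theorems 3.2 and 3.4

### 5.1. Concentration on the variety

The variety $V$ has probability zero, so concentration estimates have to be transferred to it.

**Lemma 5.1.** *Let $S,S'\subset\mathbb C^d$ be Borel sets. Suppose that every point obtained from a point of $S$ by changing at most $k$ coordinates lies in $S'$. Then $\mu_t(S\cap V)\le(dN)^k\,\mathbf P(\xi\in S')$.*

*Proof.* Expand $\beta^n/n!$ as the sum, over sets $I$ of $n$ indices, of the pull-backs of $\pi^{-n}$ times Lebesgue measure under $\xi\mapsto\xi_I$. There are at most $d^k$ terms, and all are non-negative on $V$. In the term $I$, bound $e^{-|\xi|^2/t}$ by $e^{-|\xi_I|^2/t}$.

By Bézout's theorem, a point $\xi_I$ has at most $N^k$ preimages in $V$ at which the projection is a local isomorphism. If one of them lies in $S$, then the whole fibre over $\xi_I$ lies in $S'$. So each term is at most $N^k\,\mathbf P(\xi\in S')$. $\square$

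Now assume (H). Write $\mathbf M_t[\cdot]$ for the integral against $\mu_t$, averaged over $X_0$, and include this average in $U$. The bounds of Section 4 are uniform in $X_0$, so (4.3) holds with $\mathbf M_t$ in place of $\mu_t$.

**Lemma 5.2.** *Let $N$ be large, $|w|\le e^\Lambda$ and $e^{-2}\le t\le e^2$. There is a constant $C$ such that, with $\mathcal E=C\Lambda\sqrt{N\log N}$,*
$$
\mathbf M_t\big[(|u-U(t)|-\mathcal E)_+(1+q)\big]\le1 .
$$

*Proof.* Take $C_1$ so that Lemma 4.2 holds both for $k$ and for $0$. Put $b=k+8$ and $K=2(C_1+b)\Lambda$. Then
$$
\mathbf M_t\big[(Ze^{-K})^{1/2}(1+|\xi|)^4\big]\le N^{-b},\qquad\text{and hence}\qquad\mathbf M_t[Z>e^K]\le N^{-b}.\tag{5.1}
$$
We have $|u|\le2N\log Z\le2N\big(K+4(Ze^{-K})^{1/4}\big)$. For $k=0$ this gives $|U|\le CNK$. Using $q\le e^2|\xi|^2$, $K^2\le CN$ and (4.2), we obtain
$$
\mathbf M_t\big[(u-U)^2(1+q)^2\big]\le CN^{k+7}.\tag{5.2}
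$$

Let $g(s)=\max(-K,\min(K,\log s))$, and define
$$
L=\frac2\kappa\sum_jg\big(s_j(X-w)\big),
$$
where the $s_j$ are the singular values. A perturbation of rank $r$ changes the counting function of the singular values by at most $r$. Since $g$ has total variation $2K$, it changes $L$ by at most $4Kr$. This has three consequences.

*First,* resampling one of the $N$ independent groups of pairs $(c_a,\xi_a)$ changes $L$ by at most $16K$. McDiarmid's inequality gives
$$
\mathbf P(|L-\mathbf EL|>y)\le2\exp\big(-y^2/(128NK^2)\big).
$$

*Second,* changing $k$ of the $\xi_a$ changes $L$ by at most $8kK$. Apply Lemma 5.1 for each $X_0$ and average. For $y=CK\sqrt{N\log N}$ with $C$ large, this yields
$$
\mathbf M_t\big[|L-\mathbf EL|>y+8kK\big]\le N^{-b}.\tag{5.3}
$$

*Third,* $\Pi(X-w)\Pi$ differs from $X-w$ by a matrix of rank at most $4k$. Its singular values are those of $X'-w$ together with $\kappa k$ zeros. On $\{Z\le e^K\}$, the singular values of $X'-w$ lie in $[e^{-K},e^K]$, and hence $|u-L|\le18kK$.

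For $k=0$, the third statement says that $u=L$ on $\{Z\le e^K\}$. Together with (5.1), the bound on $|u|$ and $|L|\le2NK$, it gives $|U-\mathbf EL|\le1$.

Thus $|u-U|\le y+26kK+1\le\mathcal E$ outside a set of $\mathbf M_t$-measure at most $2N^{-b}$. By (5.2) and the Cauchy–Schwarz inequality, this set contributes at most $CN^{-1/2}\le1$. $\square$

### 5.2. Proof of Theorem 3.2

The left side of (3.3) is at most $N^k$, and the right side is at least $R^k$. By enlarging $C_k$, we may therefore assume that $N$ is large.

Fix $1\le j<k$ and put $w=z_{j+1}$. Consider the following functions of $\tau$:
$$
f=D_j(z_1,\dots,z_j),\qquad f_+=D_{j+1}(z_1,\dots,z_{j+1}),\qquad f_1=D_1(w).
$$
All three are non-negative and non-decreasing. Substitute $u=U+(u-U)$ in (4.3). Since $\partial_\tau U=f_1$ and $\partial_\tau f=\mathbf M_t[q]$, the terms $U\partial_\tau f$ cancel, and
$$
f_+-f_1f=\partial_\tau\mathbf M_t[u-U]-\mathbf M_t[(u-U)q].
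$$

By Lemma 5.2, with one $\mathcal E\ge1$ chosen for all $j<k$,
$$
|\mathbf M_t[u-U]|\le\mathcal Ef+1,\qquad|\mathbf M_t[(u-U)q]|\le\mathcal E\,\partial_\tau f+1 .
$$
So on an interval $[\tau',\tau'']\subset[-2,2]$ of length $h=\delta/k$,
$$
\Big|\int_{\tau'}^{\tau''}(f_+-f_1f)\,d\tau\Big|\le2\mathcal Ef(\tau'')+3 .
$$
Choose $C_k$ so that $R\ge5\mathcal E/h$. By monotonicity, for every $B\ge\max(1,f(\tau''))$,
$$
f_+(\tau')\le f_1(\tau'')f(\tau'')+RB,\qquad f_+(\tau'')\ge f_1(\tau')f(\tau')-RB.\tag{5.4}
$$

Now fix $t=e^{\tau_0}$, and put
$$
\theta_a^\pm=D_1(z_a;e^{\pm\delta}t),\qquad T_j^\pm=\prod_{a\le j}\theta_a^\pm,\qquad B_j=\prod_{a\le j}(\theta_a^++R).
$$
The first inequality in (5.4) shows, by induction on $j$, that
$$
D_j\le B_j\qquad\text{for }\tau\le\tau_0+\delta-(j-1)h .
$$

We claim that also
$$
D_j\ge T_j^--(B_j-T_j^+)\qquad\text{for }\tau\ge\tau_0-\delta+(j-1)h .
$$
This is clear for $j=1$. For the induction step, use the second inequality in (5.4) with $\tau'=\tau_0-\delta+(j-1)h$. Since $\tau''\le\tau_0$, we may take $B=B_j$. This gives
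$$
f_+(\tau'')\ge\theta_{j+1}^-T_j^--\theta_{j+1}^+(B_j-T_j^+)-RB_j=T_{j+1}^--(B_{j+1}-T_{j+1}^+).
$$

Both bounds apply to $D_k$ at $\tau_0$. Since $T_k^-\le\prod_aD_1(z_a;t)\le T_k^+$, they imply (3.3).

To prove (3.4), put $\delta=(\Lambda^2\log N/N)^{1/4}$. If $\delta>1$ there is nothing to prove. Otherwise $R=C_kN\delta$, and the right side of (3.3) is at most $CN^{k-1}\sum_a(R+\theta_a^+-\theta_a^-)$. As $D_1$ is monotone and lies in $[0,N]$, the integral of $\theta_a^+-\theta_a^-$ over $\tau_0\in[-1,1]$ is at most $2\delta N$. This proves (3.4). $\square$

**Proof of Corollary 3.3.** By (3.1) and scaling, $D_1(z;e^{\pm\delta})=\mathbf E\,\#\{i:|\lambda_i|>e^{\mp\delta/2}|z|\}$. Take $\delta$ as in the proof of (3.4), so that $\delta\to0$ and $R=o(N)$. Then $\theta_a^\pm/N\to F(|z_a|)$, and (3.3) gives (3.5).

The left side of (3.6) equals
$$
\sum_{k=0}^N\frac1{k!}\int N^{-k}D_k\Big(z+\frac{\zeta_1}{\sqrt N},\dots,z+\frac{\zeta_k}{\sqrt N}\Big)\prod_a\varphi(\zeta_a)\,dA(\zeta_a),
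$$
where $D_0=1$. Since $N^{-k}D_k\le1$, the limit follows from (3.5) by dominated convergence. $\square$

### 5.3. Proof of Theorem 3.4

We may assume that $N$ is large, so that (H) holds with $\Lambda=2\log N$. It remains to compute $D_1$. We use the Hamilton–Jacobi equation of [6], with an error term. Fix $|w|\le N$, and put
$$
B=X-w,\quad G=(B^*B+\eta^2)^{-1},\quad\widetilde G=(BB^*+\eta^2)^{-1},\quad\phi(t,\eta)=\mathbf E\operatorname{tr}\log(B^*B+\eta^2).
$$
Let $p=\partial_\eta\phi=2\,\mathbf E[\eta\operatorname{tr}G]$, which lies in $[0,2/\eta]$.

*Step 1: the equation.* The complex Hessian of $\log\det(B^*B+\eta^2)$ in the direction $E$ is $\eta^2\operatorname{Tr}(GE^*\widetilde GE)\ge0$. In the three classes, $\sum_aE_a^*HE_a$ equals, respectively,
$$
(\operatorname{Tr}H)I,\qquad\tfrac12\big((\operatorname{Tr}H)I+H^T\big),\qquad(\operatorname{Tr}H)I-JH^TJ^{-1}.
$$
For flat variances, therefore, $\sum_a\sigma_a^2E_a^*HE_a=(\operatorname{tr}H)I+O(\|H\|/N)$. The heat equation gives
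$$
\partial_t\phi=\mathbf E(\eta\operatorname{tr}G)^2+O(N^{-1}\eta^{-2}).
$$
Resampling one group changes $\eta\operatorname{tr}G$ by at most $4/(N\eta)$. By the Efron–Stein inequality, its variance is $O(N^{-1}\eta^{-2})$. Hence, uniformly in $t\ge0$,
$$
\partial_t\phi=p^2/4+O(N^{-1}\eta^{-2}).\tag{5.5}
$$

*Step 2: solving the equation.* Fix $\eta=N^{-1/3}$ and $t\in[e^{-2},e^2]$. Along any $C^1$ path $y(s)\ge\eta$ with $y(t)=\eta$, equation (5.5) gives
$$
\phi(t,\eta)-\phi(0,y(0))=\int_0^t\big((p/2+\dot y)^2-\dot y^2\big)\,ds+O(\eta).
$$
Straight paths bound the integral below by $-(y(0)-\eta)^2/t$. The solution of $\dot y=-p/2$, run backwards from time $t$, stays at or above $\eta$. For this path, the Cauchy–Schwarz inequality bounds the integral above by the same expression. Thus
$$
\phi(t,\eta)=\sup_{y\ge0}\big(\phi(0,y+\eta)-y^2/t\big)+O(\eta).
$$
The supremum is attained at some $y\le\sqrt t$, and $\phi(0,\cdot)$ is increasing. Therefore $\phi(t,\eta)=\Phi(t)+O(\eta)$, where
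$$
\Phi(t)=\sup_{x>0}\big(\operatorname{tr}\log(|X_0-w|^2+x)-x/t\big).
$$

The optimal value of $x$ is $x_t=\inf\{x>0:\operatorname{tr}(|X_0-w|^2+x)^{-1}\le1/t\}$, which lies in $[0,t]$. By the Cauchy–Schwarz inequality, $1/\operatorname{tr}(|X_0-w|^2+x)^{-1}$ has derivative at least $1$ in $x$. So $x_t$ is $1$-Lipschitz in $t$, and $\partial_\tau\Phi=x_t/t$.

*Step 3: removing $\eta$.* By plurisubharmonicity, $\phi$ is convex in $\tau$. It is at most $\tau+O(1)$ as $\tau\to\infty$, so $\partial_\tau\phi\le1$. Then (5.5) gives $p(t,\eta)\le C$.

We use the inequality $\log(1+v)\le(1+\log(1+v))\,v/(1+v)$ for $v\ge0$. Take $k=0$ in (5.1), so that $K=O(\log N)$. Splitting according to whether $Z\le e^K$, we obtain
$$
0\le\phi(t,\eta)-\frac{U(t)}N=\mathbf E\operatorname{tr}\log\big(1+\eta^2|B|^{-2}\big)\le(2+2K)\,\mathbf E[\eta^2\operatorname{tr}G]+O(N^{-1})\le C\eta\log N .
$$
Hence $U/N=\Phi+O(N^{-1/3}\log N)$ on $[e^{-2},e^2]$.

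*Step 4: conclusion.* The function $\partial_\tau U=D_1$ is monotone, and $\partial_\tau\Phi$ is Lipschitz. Comparing difference quotients with step $N^{-1/6}$ gives
$$
D_1(w;t)/N=x_t/t+O(N^{-1/6}\log N),\qquad e^{-1}\le t\le e .
$$
Inserting this in (3.3), with $t=1$ and $\delta=N^{-1/4}$, proves the theorem. $\square$

## 6. Concluding remarks

We have determined, for every order $k$, one combination of the overlap products considered in [17]. For $k=3$ it is
$$
\mathcal O_{11}\mathcal O_{22}\mathcal O_{33}+2\operatorname{Re}(\mathcal O_{12}\mathcal O_{23}\mathcal O_{31})-\mathcal O_{11}|\mathcal O_{23}|^2-\mathcal O_{22}|\mathcal O_{13}|^2-\mathcal O_{33}|\mathcal O_{12}|^2 .
$$
The separate terms, and $\rho_k$ itself, are expected to depend on the symmetry class and on localization. Our method does not compute them.

Three cases remain open.

- At the spectral edge $D_1$ is of smaller order than $N$, and our bounds give no information at the edge scale.
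- The induced Ginibre ensemble with a non-zero charge at the origin has dependent entries and is not covered. We expect (1.1) to hold in its bulk and to fail in the weakly non-unitary regime.
- For real matrices the varieties are no longer complex, so a different argument would be needed.
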